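# Differentially Private Clustering: Near-Tight Additive Errors from Pairwise Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Private clustering in $\mathbb R^d$ can match non-private approximation ratios, but in the worst case it needs an additive error of about $\sqrt d/\epsilon$ per cluster. We ask which inputs force this error, and answer with a formula in the pairwise distances. Give each point of a cluster of radius $r$ the weight $r/\rho$, where $\rho$ is the distance to its $(1/\epsilon)$-th nearest neighbor. Up to polylogarithmic factors, it is the total weight of the cluster, and not its size, that has to exceed $\sqrt d/\epsilon$.

Our algorithms for DensestBall, $k$-means and $k$-median run in polynomial time and keep the non-private ratios. Our lower bounds hold for every point set, even against algorithms that are told its pairwise distances up to a factor $1+\eta$. As a consequence, the optimal additive error for DensestBall on inputs of doubling dimension $\lambda$ is $\tilde\Theta(d^{\lambda/(2\lambda+2)}/\epsilon)$.

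## 1 Introduction

Ghazi, Kumar and Manurangsi [GKM20] showed that differential privacy (DP) costs essentially nothing in the approximation ratio of Euclidean clustering. Their algorithms project the input to low dimension, identify clusters there, and then compute a center for each cluster in $\mathbb R^d$. Only the last step pays polynomially in $d$, and its $\sqrt d$ is necessary in the worst case [NME22, PTU24].

The first two steps work with all pairwise distances at almost no cost in $d$. The last step uses only the radius of the cluster. This suggests a question:

> Given the pairwise distances of a point set, how much does it cost to locate it privately?

**Clustering Formulations.** The input $X$ consists of at most $n$ points in the unit ball of $\mathbb R^d$. In $(k,p)$-Clustering we seek $k$ centers minimizing the sum of the $p$-th powers of the distances to the nearest center. The cases $p=1,2$ are $k$-median and $k$-means. A $(w,t)$-approximation has cost at most $w\cdot\mathrm{OPT}+t$.

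**Definition 1 (DensestBall).** Given $r>0$, let $T$ be the largest number of input points in a ball of radius $r$. A $(w,t)$-approximation is a ball of radius $wr$ with at least $T-t$ input points.

Our answer uses two quantities. For a point set $U$ and an integer $m\ge1$, let $\rho^U_m(x)$ be the least $s$ such that $B(x,s)$ contains more than $m$ points of $U$. It is $\infty$ if $|U|\le m$, and we set $1/0=\infty$. Let $m_0=\lfloor1/\epsilon\rfloor$.

**Definition 2 (Light Sets).** A set $U$ is *$(m,r)$-light* if it lies in a ball of radius $r$ and
$$\sum_{x\in U}\frac{r}{\rho_m^U(x)}\le m\sqrt d .$$
Let $\Lambda_m(X,r)$ be the largest size of an $(m,r)$-light subset of $X$, and let $\Lambda=\Lambda_{m_0}$.

If $|U|>m$, every term of the sum is at least $1/2$. Hence $\Lambda(X,r)\le2\sqrt d/\epsilon$ for every $X$.

**Definition 3 (Resolution).** The *resolution* of $X$ at $x$ is
$$R_m(x)=\min\Big\{1,\ \inf\Big\{r>0:\sum_{x'\in X\cap B(x,r)}\frac r{\rho^X_m(x')}\ge m\sqrt d\Big\}\Big\}.$$

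No lower bound holds for a single input, since an algorithm may have that input hard-wired. We therefore compete with algorithms that know the approximate shape of the input but not its placement. A *$(1+\eta)$-copy* of $X$ is a set $f(X)$ in the unit ball, where $f$ stretches or shrinks each pairwise distance by a factor of at most $1+\eta$.

**Main Results.**

(i) For DensestBall, we obtain ratio $1+\alpha$ and additive error $\tilde O_\alpha(\Lambda(X,(1+\alpha)r))$ in polynomial time (Theorem 7). Conversely, for every $X$, any private algorithm with constant ratio has error $\tilde\Omega_\alpha(\Lambda(X,r/(1+\alpha)))$ on a $(1+\alpha)$-copy of a subset of $X$ (Theorem 14).

(ii) We privately compute a net that comes within $O(R_m(x)+2^{-n})$ of every input point $x$, where $m=\tilde O(1/\epsilon)$ (Theorem 11). Conversely, for every $X$ and every private algorithm that outputs at most $n$ points, there is a copy of $X$ on which all points are missed simultaneously, each by $\tilde\Omega_\eta(R_{m_0}(x))$ (Theorem 13).

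(iii) For $(k,p)$-Clustering, any $w$-approximation algorithm can be made private with ratio $w(1+\alpha)$ and additive error essentially $O(\sum_xR_m(x)^p)$, whatever $k$ is (Corollary 12). By (ii), every private algorithm has cost $\tilde\Omega_\eta(\sum_xR_{m_0}(x)^p)$ on some copy.

The lower bounds assume $d\ge C\log n$ and polynomially small $\delta$. The one in (i) also needs $r\le1/\mathrm{polylog}\,n$. In (ii) and (iii) the two sides use $m$ and $m_0$, so they match when the competing algorithm has an $\epsilon$ smaller by a polylogarithmic factor. Result (i) needs no such allowance.

| Reference | Inputs | $w$ | $t$ |
|---|---|---|---|
| [GKM20] | all | $1+\alpha$ | $\tilde O_\alpha(\sqrt d/\epsilon)$ |
| [PTU24], $\epsilon=1$ | worst case | $O(1)$ | $\tilde\Omega(\sqrt d)$ |
| Theorem 7 | each $X$ | $1+\alpha$ | $\tilde O_\alpha(\Lambda(X,(1+\alpha)r))$ |
| Theorem 14 | copies of subsets of any $X$ | $O(1)$ | $\tilde\Omega_\alpha(\Lambda(X,r/(1+\alpha)))$ |
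| Corollary 15 | doubling dimension $\lambda$ | $1+\alpha$ | $\tilde\Theta_\alpha(d^{\lambda/(2\lambda+2)}/\epsilon)$ |

*Table 1: Bounds for $(\epsilon,\delta)$-DP $(w,t)$-approximation of DensestBall.*

**Overview of the Framework.** We use the low-dimensional step to cut a cluster into many small cells, each with at least $\tilde\Theta(1/\epsilon)$ points, and we publish a weight for each cell. We then average the cell centroids in $\mathbb R^d$ with these weights. Once the weights are public, the influence of a point scales with the diameter of its cell and not of the cluster. Weights inversely proportional to the cell diameters give the sum in Definition 2. For the lower bound, we bend the input by Gaussian bumps at the two local scales $\rho$ and $R$, and apply Gaussian integration by parts.

**Related Work.** Algorithms for locating a cluster [NSV16, MS22] and for well-separated instances [CKMST21, TCKMS22] scale their noise to the cluster diameter, and need about $\sqrt d/\epsilon$ points per cluster. Savings in $d$ are known from linear structure, such as a low-dimensional subspace [SS21] or an anisotropic covariance [DJYZZ24]. Work on private synthetic data gives Wasserstein rates whose exponent in $n$ depends on an intrinsic dimension [He26, MTZ26]; see also [ZAYA26].

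Feldman et al. [FMST24] prove instance optimality for private density estimation. Their competitor knows the density up to a constant factor, and in $\mathbb R^d$ their bounds are tight up to a factor polynomial in $d$. To our knowledge, the cost of locating a given Euclidean metric has not been studied. We credit the techniques we borrow where we use them.

**Organization.** Section 2 fixes notation. Sections 3 and 4 give the algorithms, Section 5 the lower bounds, and Section 6 the application to doubling dimension. Section 7 lists open questions. The two longer proofs are in the appendix.

## 2 Preliminaries

**Notation.** Datasets and their subsets are multisets, and the bound $n\ge2$ is public. Balls are closed unless stated otherwise. We assume $0<\epsilon\le1$, $0<\delta\le1/3$ and $0<\alpha,\eta<1$. The letter $C$ denotes an absolute constant that may change between occurrences. The symbols $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $n,d,1/\epsilon,1/\delta$, and factors depending on their subscripts. Running times assume exact arithmetic and sampling.

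**Differential Privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]+\delta$ for all $S$ whenever $X,X'$ differ by adding or deleting a point. We use composition and the Laplace, Gaussian and Exponential Mechanisms [DR14], and rescale $\epsilon,\delta$ by constants without comment.

Suppose $X'$ arises from $X$ by deleting $k\le m_0$ points, and $0\le\psi\le K$. Group privacy gives
$$\mathbb E\,\psi(\mathcal A(X))\le e^{k\epsilon}\,\mathbb E\,\psi(\mathcal A(X'))+3k\delta K,\tag{1}$$
and the same bound with $X$ and $X'$ exchanged.

**Covers and Clusters.** We use two results of [GKM20].

**Lemma 4** ([GKM20, Lemma 9]). *For every $s>0$, the unit ball of $\mathbb R^{d'}$ has an $s$-cover $\mathcal C_s$ with the following property. Each point of the ball has at most $\ell=2^{O(d')}$ cover points within distance $2s$, and they can be listed in time $\mathrm{poly}(\ell,\log(2+1/s))$.* (For $s\ge1$, take $\mathcal C_s=\{0\}$.)

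**Lemma 5** ([GKM20, Appendix D.2.2]). *An $(\epsilon,\delta)$-DP algorithm with running time $(nd)^{O_\alpha(1)}\mathrm{polylog}(1/r)$ outputs a set $S$, the preimage of a ball under a projection, such that the following holds with probability $0.999$. The set $X\cap S$ lies in a ball of radius $(1+\alpha)r$ and has at least $T-\tilde O_\alpha(1/\epsilon)$ points.*

We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

**Fact 6.** *The function $R_m$ is $1$-Lipschitz, and so is $\rho_m=\rho^X_m$ when $|X|>m$. If $R_m(x)<1$, then $|X|>m$ and $\rho_m(x)\le2R_m(x)$.*

*Proof.* The Lipschitz claims follow from $B(x,r)\subseteq B(x',r+\|x-x'\|)$. If $|X|\le m$, the sum in Definition 3 vanishes. If $r<\rho_m(x)/2$, then $B(x,r)$ has at most $m$ points, each with $\rho_m>r$, so the sum is less than $m$. ∎

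## 3 Private DensestBall

**Theorem 7.** *There is an $(\epsilon,\delta)$-DP algorithm with running time $(nd)^{O_\alpha(1)}\mathrm{polylog}(1/r)$ that, on every input $X$, returns a $\big(1+\alpha,\ \tilde O_\alpha(\Lambda(X,(1+\alpha)r))\big)$-approximation for DensestBall with probability $0.99$.*

### 3.1 Private Cells

All our algorithms use the following subroutine, which is constructed in Appendix A. Given $0<\kappa\le\Delta$, the *scales* are the powers of two in $[\kappa/(2n\sqrt d),2\Delta]$. Let $J$ be their number.

**Lemma 8.** *Let $0<\beta<1/2$, and let $\tau\ge\frac C\epsilon\log\frac1\delta\log\frac{nJ}{\epsilon\delta\beta}$ be an integer. There is an $(\epsilon,\delta)$-DP algorithm with running time $\mathrm{poly}(n,d,J,1/\beta,\log(2+1/\kappa))$ that works in two stages.*

- *It forms disjoint cells $P_j\subseteq X$. It publishes a linear map $\Pi$ and, for each cell, a point $c_j$, a scale $s_j$ and a number $n_j\ge0$.*
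- *It takes disjoint groups $G$ of cells, chosen from the published data, with $M(G):=\sum_{j\in G}n_j/s_j>0$. It publishes a point $y_G\in\mathbb R^d$ for each.*

*With probability $1-\beta$:*

*(a) $\frac12\|x-x'\|\le\|\Pi x-\Pi x'\|\le\|x-x'\|$ for all $x,x'\in X$.*

*(b) $\Pi P_j\subseteq B(c_j,2s_j)$, $\ |P_j|\ge\tau$, and $n_j\ge|P_j|/2$.*

*(c) For each $x\in X$ and each scale $s$, fewer than $3\tau$ points of $X\cap B(x,s)$ lie outside the cells of scale at most $s$.*

*(d) Each $y_G$ is within $\tau\sqrt d/M(G)$ of the convex hull of $\bigcup_{j\in G}P_j$.*

A point with close neighbors need not lie in a small cell, because its neighbors may be taken first. The next lemma shows that the cells still capture the total weight. Let $\hat\rho(x)$ be the smallest scale that is at least $\rho_m(x)$.

**Lemma 9.** *Assume (a)–(c), $\operatorname{diam}X\le\Delta$ and $|X|>m\ge6\tau$. For $A\subseteq X$, let $G(A)$ consist of the cells $j$ such that, for some $x\in A$, we have $s_j\le\hat\rho(x)$ and $P_j$ meets $B(x,\rho_m(x))$. Then*
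$$M(G(A))\ge\frac1{12}\min\Big\{\sum_{x\in A}\frac1{\rho_m(x)},\ \frac{m\sqrt d}\kappa\Big\}.$$

*Proof.* Let $s(x)$ be the scale of the cell containing $x$, or $\infty$ if there is none. Give each $x\in A$ the charge $1/\hat\rho(x)$. If $s(x)\le\hat\rho(x)$, then $x$ keeps it. Otherwise $x$ splits it evenly among the points $x'\in B(x,\rho_m(x))$ with $s(x')\le\hat\rho(x)$. By (c), there are at least $m-3\tau\ge3\tau$ of these.

Fix $x'$ and a scale $s\ge s(x')$. The points with $\hat\rho(x)=s$ that send charge to $x'$ lie in $B(x',s)$ and have $s(x)>s$. By (c) there are fewer than $3\tau$ of them, so together they send at most $1/s$. Summing over $s$ and adding its own charge, $x'$ ends with at most $3/s(x')$. All charge ends in cells of $G(A)$. Hence, by (b),
$$\sum_{x\in A}\frac1{\hat\rho(x)}\le3\sum_{j\in G(A)}\frac{|P_j|}{s_j}\le6M(G(A)).$$
Either $\hat\rho\le2\rho_m$ on all of $A$, or some $\hat\rho(x)$ is the smallest scale, which is at most $\kappa/(m\sqrt d)$. The bound follows in both cases. ∎

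Define $\mathrm{Average}(U;r)$ as follows. Run Lemma 8 on $U$ with $\kappa=r$ and $\Delta=2r$, put all cells in one group $G$, and return $y_G$ (or $0$ if $M(G)=0$). Here $\tau=\tilde O_\beta(1/\epsilon)$, independently of $r$.

Suppose that $m\ge6\tau$, and that $U$ lies in a ball of radius $r$ but is not $(m,r)$-light. By Lemma 9 and (d), with probability $1-\beta$,
$$\operatorname{dist}\big(\mathrm{Average}(U;r),\operatorname{conv}U\big)\le12\tau r/m.\tag{2}$$

### 3.2 Thinning Light Sets

The subroutine needs $m$ to exceed $m_0$ by a polylogarithmic factor. This changes $\Lambda_m$ only by a comparable factor.

**Lemma 10.** *If $m\ge m_0$, then $\Lambda_m(X,r)\le32(m/m_0)\Lambda(X,r)$.*

*Proof.* Let $U$ be a nonempty $(m,r)$-light subset. Call $x\in U$ *good* if $r/\rho^U_m(x)\le2m\sqrt d/|U|$. At least half of the points are good.

Sample each point of $U$ independently with probability $q=m_0/(4m)$. Keep a sampled good point $x$ if fewer than $m_0$ other sampled points are at distance less than $\rho_m^U(x)$ from it. There are at most $m$ candidates for such points, so by Markov's inequality a sampled good point is kept with probability at least $3/4$. Some outcome therefore keeps at least $3q|U|/8$ points.

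Let $U'$ consist of $\lfloor q|U|/4\rfloor$ of them. On $U'$ we have $\rho^{U'}_{m_0}\ge\rho^U_m$, so $\sum_{x\in U'}r/\rho^{U'}_{m_0}(x)\le qm\sqrt d/2\le m_0\sqrt d$. Thus $\Lambda(X,r)\ge\max\{1,\lfloor q|U|/4\rfloor\}\ge q|U|/8$. ∎

### 3.3 Putting Things Together

We repeatedly move the center toward the uncovered points, as in [BC03] and its private version [MS22]. Any point near their convex hull serves as the target, so we are free to use our own weights.

*Proof of Theorem 7.* Let $a=\alpha/3$, $r'=(1+a)r$, $\bar r=(1+\alpha)r$ and $I=\lceil33/a^2\rceil$.

1. Obtain $S$ from Lemma 5 with parameter $a$, and let $P=X\cap S$.
2. Set $z_0=\mathrm{Average}(P;\bar r)$.
3. For $i=0,\dots,I-1$, let $U_i=P\setminus B(z_i,(1+a)r')$ and $z_{i+1}=z_i+\frac a2(\mathrm{Average}(U_i;\bar r)-z_i)$.
4. Choose one of the balls $B(z_i,\bar r)$ by the Exponential Mechanism, scoring each by its number of input points.

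**Privacy.** Each of $P$ and $U_i$ is the intersection of $X$ with a set determined by earlier outputs. We split the budget evenly among the $I+3$ mechanisms.

**Accuracy.** Take $\beta=0.001/(I+1)$ and $m=\lceil192\tau/a\rceil=\tilde O_\alpha(1/\epsilon)$, and assume that all subroutines succeed. Measure lengths in units of $r'$, so that $P\subseteq B(c^*,1)$ for some $c^*$ and $\bar r\le2$. We claim that one of $P,U_0,\dots,U_{I-1}$ is $(m,\bar r)$-light.

Suppose not. By (2), every average is within $a/8$ of the corresponding convex hull. Let $D_i=\|z_i-c^*\|$, so that $D_0\le2$. For $x\in U_i$ and $\theta=a/2$,
$$\|(1-\theta)z_i+\theta x-c^*\|^2=(1-\theta)D_i^2+\theta\|x-c^*\|^2-\theta(1-\theta)\|x-z_i\|^2\le D_i^2-\frac{a^2}2,$$
because $(1-\theta)(1+a)^2\ge1+a$. By convexity, the bound holds for all $x\in\operatorname{conv}U_i$. Inductively $D_i\le2$, and
$$D_{i+1}\le\sqrt{D_i^2-a^2/2}+a^2/16\le D_i-a^2/16 .$$
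Then $D_I<0$, a contradiction.

Since $(1+a)r'\le\bar r$, some ball $B(z_i,\bar r)$ misses at most $\Lambda_m(X,\bar r)$ points of $P$. By Lemma 10, the total error is $\tilde O_\alpha(\Lambda(X,\bar r)+1/\epsilon)$. Finally, any set of at most $m_0$ points in a ball is light, so $\Lambda(X,\bar r)\ge\min\{T,m_0\}$. The error never exceeds $T$, so the term $1/\epsilon$ can be dropped. ∎

## 4 Private $k$-means and $k$-median

### 4.1 A Private Net

**Theorem 11.** *For some $m=\tilde O(1/\epsilon)$, there is a polynomial-time $(\epsilon,\delta)$-DP algorithm that outputs a set $N$ of at most $n$ points such that, with probability $0.99$,*
$$\operatorname{dist}(x,N)\le C\,(R_m(x)+2^{-n})\quad\text{for every }x\in X.$$

*Proof.* Run Lemma 8 with $\kappa=2^{-n}$, $\Delta=2$ and $\beta=0.001$, and let $m=12\tau$. For a cell $i$ and a radius $r$, let
$$G(i,r)=\{j:\ s_j\le r,\ \|c_j-c_i\|\le6r\}.$$
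Go through the powers of two $r\in[\kappa,32]$ in increasing order, and for each one go through all cells $i$. *Accept* $(i,r)$ if both of the following hold:

- $M(G(i,r))\ge\tau\sqrt d/r$;
- $\|c_i-c_{i'}\|>100r$ for every pair $(i',r')$ accepted earlier.

The accepted groups are disjoint and depend only on published data. Output their points $y_G$, or the origin if nothing is accepted. Privacy follows from Lemma 8.

The input points of an accepted group $G(i,r)$ project into $B(c_i,8r)$. By (a) they have diameter at most $32r$, and by (d) each is within $33r$ of $y_G$. In particular, the theorem holds at every $x$ with $R_m(x)=1$.

Now let $R_m(x)<1$. Put $r_1=R_m(x)+\kappa$ and $A=X\cap B(x,r_1)$, and let $r\in[6r_1,12r_1)$ be a power of two. By Fact 6, every point of $A$ has $\rho_m\le3r_1$ and $\hat\rho\le r$. So each cell $j\in G(A)$ has $s_j\le r$ and contains a point within $4r_1$ of $x$. This gives $\|c_j-\Pi x\|\le3r$.

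By Definition 3 and Lemma 9, $M(G(A))\ge m\sqrt d/(12r_1)\ge\tau\sqrt d/r$. Fix $i\in G(A)$. Then $G(A)\subseteq G(i,r)$, so $(i,r)$ meets the first condition. Hence some accepted pair $(i',r')$, possibly $(i,r)$ itself, has $r'\le r$ and $\|c_{i'}-c_i\|\le100r$. The points of its group project to within $111r$ of $\Pi x$, so its output is within $222r+33r$ of $x$. ∎

### 4.2 Turning the Net into a Coreset

**Corollary 12.** *Fix $p\ge1$, and suppose that $(k,p)$-Clustering has a polynomial-time $w$-approximation algorithm. Then, for some $m=\tilde O_\alpha(1/\epsilon)$, a polynomial-time $(\epsilon,\delta)$-DP algorithm achieves ratio $w(1+\alpha)$ and additive error*
$$O_{p,\alpha,w}\Big(\sum_{x\in X}(R_m(x)+2^{-n})^p\Big)$$
*with probability $0.99$.*

*Proof.* Run the algorithm of Theorem 11 with $\tau$ enlarged by a factor $C/\alpha$. If nothing is accepted, then $R_m\equiv1$ on $X$, and placing all centers at the origin suffices.

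Otherwise, following [FFKN09], snap each input point to its nearest point of $N$, and publish the multiplicities with discrete Laplace noise. Consider two accepted groups whose larger radius is $r$. Their points are more than $84r$ apart, and each is within $33r$ of its own group's output. So each point of $N$ receives its entire group, which has at least $\tau$ points. With probability $0.999$, all noisy multiplicities are therefore correct to within a factor $1\pm\alpha/20$.

Now use $(u+v)^p\le(1+\alpha/20)u^p+O_{p,\alpha}(v^p)$. For every choice of centers, the costs on $X$ and on the noisy multiset agree up to a factor $1\pm\alpha/6$ and an additive $O_{p,\alpha}(\sum_x\operatorname{dist}(x,N)^p)$. Running the given algorithm on the noisy multiset proves the claim. ∎

## 5 Lower Bounds

In this section we assume $d\ge C\log n$ and $\delta\le\epsilon/(100n^2\sqrt d)$, and $c>0$ is a fixed absolute constant. The algorithms may depend on $X$ and have unbounded running time.

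**Theorem 13.** *Let $X\subseteq B(0,1/2)$, and let $\mathcal A$ be an $(\epsilon,\delta)$-DP algorithm that outputs at most $n$ points. There is a $(1+\eta)$-copy $f(X)$ such that, with probability at least $0.9$,*
$$\operatorname{dist}\big(f(x),\mathcal A(f(X))\big)\ge\frac{c\,\eta}{\log^6n}\,R_{m_0}(x)\quad\text{for every }x\in X.$$

The proof is in Appendix B. The map $f$ adds small Gaussian bumps at scale $\rho$, each moving at most $m_0$ points, and large ones at scale $R$. Each large bump is a combination of small ones. An algorithm that finds $f(x)$ must follow the large bumps at $x$, and hence must correlate with the small bumps beneath them. Privacy bounds each correlation, and the bounds add up to the sum in Definition 3.

**Theorem 14.** *Let $w\ge1$, $q=c\eta/(2w\log^6n)$ and $r\le q$. Let $X$ be any input, and consider any $(\epsilon,\delta)$-DP algorithm that outputs a ball of radius $w(1+\eta)r$. There is a $(1+\eta)$-copy $Y$ of a subset of $X$ such that:*

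- *$Y$ has $\lfloor q\Lambda(X,r)\rfloor$ points and lies in a ball of radius $(1+\eta)r$;*
- *on input $Y$, the output ball contains no input point with probability at least $0.9$.*

*Proof.* Take a largest $(m_0,r)$-light subset $U$ and translate it into $B(0,r)$. Let $U'$ consist of the $\lfloor q|U|\rfloor$ points with the largest $\rho^U_{m_0}$. Deleting points can only increase $\rho$, so $\sum_{x\in U'}r/\rho^{U'}_{m_0}(x)\le qm_0\sqrt d$. The resolution of $U'$ is therefore at least $r/q$ everywhere.

Apply Theorem 13 to $U'$ and the center of the output ball. On the resulting copy $Y$, with probability at least $0.9$, this center is at distance at least $2wr$ from every point. By Kirszbraun's theorem, $Y$ lies in a ball of radius $(1+\eta)r$. ∎

## 6 Application: Inputs of Low Doubling Dimension

For an integer $\lambda\ge1$, say that $X$ has *doubling dimension at most $\lambda$* if every subset can be split into $2^\lambda$ parts of at most half its diameter. The algorithms below are private on all inputs and are not told $\lambda$.

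**Corollary 15.** *Let $D=d^{\lambda/(2\lambda+2)}$. On inputs of doubling dimension at most $\lambda$:*

*(i) Theorem 7 has additive error $\tilde O_\alpha(D/\epsilon)$.*

*(ii) Corollary 12 gives ratio $w(1+2\alpha)$ and additive error $\tilde O_{p,\alpha,w,\lambda}(kD/\epsilon)$.*

*(iii) Under the assumptions of Section 5, if $n\ge\sqrt d/\epsilon$ and the radius is at most $1/(Cw\log^7n)$, then every private algorithm for DensestBall with ratio $w$ has additive error at least $\lfloor D/(C\epsilon w\log^7n)\rfloor$.*

*Proof.* (i) Let $U$ be $(m,r)$-light with $|U|\ge2m$, and let $i$ be the largest integer with $2^{\lambda i}m\le|U|/2$. Split $U$ into $2^{\lambda i}$ parts of diameter at most $2^{1-i}r$. At least half of the points lie in parts of size greater than $m$. Therefore
$$m\sqrt d\ge\frac{2^i|U|}4\ge\frac{|U|}8\Big(\frac{|U|}{2m}\Big)^{1/\lambda}.$$
This gives $\Lambda_m(X,r)\le8mD$ for all $m$ and $r$.

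(ii) Let $Q$ be an optimal set of centers, and let $\theta>0$ be small in terms of $p,\alpha,w$. The points with $R_m(x)\le\theta\operatorname{dist}(x,Q)$ contribute at most $\theta^p\,\mathrm{OPT}$ to $\sum_xR_m(x)^p$.

Among the remaining points, those with $s<R_m(x)\le2s$ lie in $k$ balls of radius $2s/\theta$. They therefore split into at most $k(8/\theta)^\lambda$ sets of diameter at most $s$. Since $s<R_m(x)$, each such set is $(m,s)$-light and has at most $8mD$ points. Sum over $s=1/2,1/4,\dots$.

(iii) Let $K=\lfloor(\sqrt d/e)^{\lambda/(\lambda+1)}\rfloor$, $h=\lceil(\log_2K)/\lambda\rceil$ and $b=2(1+1/h)$. Take $K$ leaves of a $2^\lambda$-ary tree of depth $h$. Put two leaves at distance $rb^{-i}$ if their lowest common ancestor has depth $i$. This is an ultrametric on $K\le d$ points, so it embeds isometrically in $\mathbb R^d$. Let $X$ contain each leaf $m_0$ times.

Then $\rho_{m_0}\ge rb^{1-h}\ge rK^{-1/\lambda}/e$, so $X$ is $(m_0,r)$-light. For $\eta=1/(3h)$ we have $(1+\eta)^2\le b/2$. Splitting at the lowest common ancestor then shows that every $(1+\eta)$-copy of a subset of $X$ has doubling dimension at most $\lambda$. Apply Theorem 14. ∎

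For example, the optimal error at doubling dimension one is $\tilde\Theta(d^{1/4}/\epsilon)$. Pure DP has no such gain, since by the standard packing argument even identical points require error $\Omega(d/\epsilon)$.

## 7 Conclusion and Open Questions

We showed that the cost of privately locating a Euclidean point set is governed by a sum of reciprocal nearest-neighbor distances. We have not optimized logarithms, and do not know how much of the factor $\log^6n$ in Theorem 13 is necessary. Theorem 14 passes to subsets of the input, and it would be interesting to determine the error at ratio $1+\alpha$ on copies of the whole input. Our running times inherit a large exponent from the list-decodable covers, and near-linear time remains open.

# Appendix

## A Private Cells: Proof of Lemma 8

The privacy accounting for Step 2 follows the set-cover analysis of [GLMRT10]; see also [KMS21]. The weights in Step 3 are a version of FriendlyCore [TCKMS22]. They preserve privacy even when the projection fails.

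Let $\epsilon_0=\epsilon/\ln(1/\delta)$. Set $h(k)=e^{\epsilon_0(k-2\tau)}$ for $k\ge\tau$, and $h(k)=0$ otherwise.

1. Draw a Johnson–Lindenstrauss map $\Pi$ into dimension $d'=O(\log(n/\beta))$, scaled so that (a) holds on $X\cup\{0\}$ with probability $1-\beta/3$. Discard the points with $\|\Pi x\|>1$.

2. For each scale $s$ in increasing order, *test* each $z\in\mathcal C_s$ in lexicographic order. Let $P$ be the set of unassigned points with $\|\Pi x-z\|\le2s$. With probability $1-e^{-h(|P|)}$, open a cell with $P_j=P$, $c_j=z$ and $s_j=s$.

3. For $x\in P_j$, let $\omega(x)=\max\{0,\ 2|P_j\cap B(x,8s_j)|/|P_j|-1\}$. Let $\Omega_j=\sum_{x\in P_j}\omega(x)$, and let $\mu_j=\sum_{x\in P_j}\omega(x)x/\Omega_j$ (or $0$ if $\Omega_j=0$). Publish $n_j=\max\{0,\Omega_j-Z_j\}$. Here $Z_j$ is Laplace noise of scale $1/\epsilon$, centered in and conditioned on the interval $[3,\tau/2]$.

4. For each group $G$, draw $g_G\sim N(0,I_d)$ and publish
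$$y_G=\frac1{M(G)}\Big(\sum_{j\in G}\frac{n_j}{s_j}\mu_j+\sigma g_G\Big),\qquad\sigma=\frac{C\sqrt{\ln(1/\delta)}}\epsilon .$$

Since $h(0)=0$, only the at most $n\ell J$ tests near a projected input point need to be run. Lemma 4 lists them, with $\ell=\mathrm{poly}(n/\beta)$. This gives the running time. Our choice of $\tau$ ensures that $e^{\epsilon_0\tau}\ge3n\ell J/(\epsilon\delta\beta)$.

**Privacy.** Fix $\Pi$ and $X'=X\cup\{x\}$, where $x$ is not discarded.

*Step 2.* Given a sequence $o$ of test outcomes, call a test *relevant* if its ball contains $\Pi x$ and no earlier such test opened a cell. There are at most $\ell J$ relevant tests, and at most one of them opens a cell. A relevant test with count $k$ under $X$ has count $k+1$ under $X'$. All other counts agree.

Let $H$ and $H'$ be the sums of $h(k)$ and $h(k+1)$ over the relevant tests that do not open. We have $h(k+1)=e^{\epsilon_0}h(k)$ unless $k=\tau-1$, and $\ell Jh(\tau)\le\epsilon\delta$. Hence
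$$H\le H'\le e^{\epsilon_0}H+\epsilon .$$
The event that a relevant test opens with $k=\tau-1$ has probability $0$ under $X$ and at most $\delta$ under $X'$. For every other possible $o$,
$$\Pr_{X'}[o]=e^{H-H'}\,\vartheta\,\Pr_X[o].$$
Here $\vartheta=1$ if no relevant test opens, and otherwise $\vartheta=\frac{1-e^{-h(k+1)}}{1-e^{-h(k)}}\in[1,e^{\epsilon_0}]$. In particular, $\Pr_{X'}[o]\le e^{\epsilon}\Pr_X[o]$.

For the other direction, consider the running value of $e^H\cdot\mathbf 1[\text{no relevant test has opened}]$. Under $X$ it is a nonnegative martingale with mean $1$, so $\Pr_X[H>\ln(1/\delta)]\le\delta$. When $H\le\ln(1/\delta)$ we have $H'-H\le3\epsilon$, and so $\Pr_X[o]\le e^{3\epsilon}\Pr_{X'}[o]$. Thus Step 2 is $(3\epsilon,\delta)$-DP.

*Step 3.* Given $o$, the two inputs differ in at most one cell, say $P$ and $P'=P\cup\{x\}$. Each old weight changes by at most $2/|P'|$, so $\|\omega-\omega'\|_1\le3$. Hence $\Omega_j$ changes by at most $3$. The noise has mass at most $\delta$ within distance $3$ of the ends of its interval. So Step 3 is $(3\epsilon,\delta)$-DP.

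*Step 4.* Fix numbers $n_j$ that are possible under one of the two inputs. Suppose the differing cell has $n_j>0$, since otherwise it does not affect the output. As $Z_j\ge3$, we have $n_j\le\min\{\Omega_j,\Omega_j'\}$.

A point with $\omega>0$ is within $8s_j$ of more than half of $P$, hence of at least half of $P'$. A point with $\omega'>0$ is within $8s_j$ of more than half of $P'$. So each point in either support is within $16s_j$ of each point in the support of $\omega$, and therefore of $\mu_j$. From
$$\Omega'_j(\mu'_j-\mu_j)=\sum_{v\in P'}(\omega'(v)-\omega(v))(v-\mu_j)$$
we get $(n_j/s_j)\|\mu_j'-\mu_j\|\le48$. The groups are disjoint, so Step 4 is a Gaussian Mechanism with sensitivity $48$. Composition finishes the privacy proof.

**Accuracy.** Suppose that (a) holds on $X\cup\{0\}$, so that no point is discarded. Every cell has at least $\tau$ points and diameter at most $8s_j$. Thus $\omega\equiv1$, $\Omega_j=|P_j|$, and $\mu_j$ is the centroid of $P_j$. This proves (b).

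With probability at least $1-n\ell Je^{-h(3\tau)}\ge1-\beta/3$, every test with count at least $3\tau$ opens a cell. For $x\in X$ and a scale $s$, choose $z\in\mathcal C_s$ within $s$ of $\Pi x$. Then $X\cap B(x,s)$ projects into $B(z,2s)$, which has fewer than $3\tau$ unassigned points after its test. This proves (c).

Finally, there are at most $n$ groups. With probability $1-\beta/3$, each has $\sigma\|g_G\|\le\sigma(\sqrt d+\sqrt{2\ln(3n/\beta)})\le\tau\sqrt d$. This proves (d). ∎

## B The Lower Bound: Proof of Theorem 13

The argument belongs to the fingerprinting family [BUV14], in its score-function form [CWZ23]. The new part is a prior that stays near-isometric to an arbitrary given point set.

Let $L=\lceil C_0\ln n\rceil$ for a large constant $C_0$. By the assumption on $d$, we have $d\ge16L$. Write $m=m_0$, $R=R_m$ and $\rho=\min\{\rho^X_m,2\}$. Fact 6 and Definition 3 give the following properties on $X$.

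- The functions $\rho$ and $R$ are $1$-Lipschitz, $\rho\le2R$, and both are positive on the same set $X_+$.
- The open ball of radius $\rho(x)$ around $x$ has at most $m$ points.
- For $x\in X_+$,
$$\sum_{x'\in X\cap B(x,R(x)/2)}\frac1{\rho(x')}\le\frac{2m\sqrt d}{R(x)}.\tag{3}$$

The cap on $\rho$ matters only when $|X|\le m$. In that case $\rho\equiv2$ and $R\equiv1$, and the properties are immediate.

### B.1 Partitions of Unity

The next lemma is in the spirit of the gentle partitions of [LN05]. We prove it with the exponential shifts of [MPVX15].

**Lemma 16.** *Let $\sigma:X\to[0,\infty)$ be $1$-Lipschitz and positive exactly on $X_+$. There are functions $u_a:X\to[0,1]$ for $a\in X_+$, vanishing off $X_+$, such that:*

*(i) For $x\in X_+$, we have $\sum_au_a(x)=1$, with at most $L$ nonzero terms.*

*(ii) If $u_a(x)>0$, then $\|x-a\|\le\sigma(a)/100$.*

*(iii) The map $x\mapsto(\sigma(a)u_a(x))_a$ is $CL^2$-Lipschitz into $\ell_1$.*

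*(iv) If $F$ is a $K$-Lipschitz map from $X$ to a normed space that vanishes off $X_+$, then $\bar F(x)=\sum_au_a(x)F(a)$ is $CL^2K$-Lipschitz.*

*Proof.* Draw independent standard exponentials $E_a$. For $x\in X_+$, let
$$\phi_a(x)=E_a-\frac{100L\|x-a\|}{\sigma(a)},\qquad\bar u_a(x)=\Big(\phi_a(x)-\max_{a'}\phi_{a'}(x)+1\Big)_+ .$$
Let $u_a=\bar u_a/\sum_{a'}\bar u_{a'}$; the denominator is at least $1$. Call $a$ *active* at $x$ if $u_a(x)>0$.

Fix $x$. Condition on the $(L+1)$-st largest value $\phi_a(x)$, if it exists, and on the indices of the $L$ larger values. By memorylessness, each larger value independently exceeds it by at least $1$ with probability at least $1/e$. So more than $L$ indices are active at $x$ with probability at most $(1-1/e)^L$. By a union bound, we can fix the $E_a$ so that (i) holds and all $E_a\le L-1$.

An active $a$ has $\phi_a(x)>\phi_x(x)-1\ge-1$, which gives (ii).

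For (iii) and (iv), take $x,x'$ with $\sigma(x)\ge\sigma(x')$ and $\sigma(x)>0$. We claim that
$$\sum_a|u_a(x)-u_a(x')|\le CL^2\|x-x'\|/\sigma(x).\tag{4}$$
This is trivial if $\|x-x'\|\ge\sigma(x)/2$. Otherwise $x'\in X_+$, and each of the at most $2L$ indices active at $x$ or $x'$ has $\sigma(a)\ge\sigma(x)/3$. Their values $\phi_a$, and hence the maximum, change by at most $300L\|x-x'\|/\sigma(x)$ between $x$ and $x'$. Normalizing at most doubles the $\ell_1$-distance, so (4) follows.

Every index active at $x$ or $x'$ has $\sigma(a)\le2\sigma(x)$, so (4) gives (iii).

For (iv), note that $\|\bar F-F\|\le K\sigma$ pointwise. This settles the case $\|x-x'\|\ge\sigma(x)/2$. In the other case,
$$\bar F(x)-\bar F(x')=\sum_a(u_a(x)-u_a(x'))(F(a)-F(x)).$$
Each nonzero term has $\|a-x\|\le\sigma(x)$, and (4) finishes the proof. ∎

### B.2 The Random Copy

Apply Lemma 16 to $\rho$ and to $R$, obtaining $(u_a)$ and $(v_b)$ respectively. Let $g_a,h_b\sim N(0,I_d)$ be independent. Let $\gamma=\eta/(C_1L^4)$ for a large constant $C_1$, and define
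$$\xi_a=\rho(a)g_a+\sum_bR(b)v_b(a)h_b,\qquad f(x)=x+\frac\gamma{\sqrt d}\sum_au_a(x)\xi_a .$$

We can write $f(x)=x+\gamma\Gamma\Psi(x)/\sqrt d$, where $\Gamma$ has columns $g_a,h_b$ and
$$\Psi(x)=\Big(\big(\rho(a)u_a(x)\big)_a,\ \sum_au_a(x)\big(R(b)v_b(a)\big)_b\Big).$$
By (iii) and (iv), $\Psi$ is $CL^4$-Lipschitz into $\ell_1$, hence into $\ell_2$. Also $\|\Psi(x)\|\le3$.

For a fixed vector $z$, we have $\Pr[\|\Gamma z\|>2\sqrt d\|z\|]\le e^{-d/2}$. Take a union bound over the vectors $\Psi(x)$ and $\Psi(x)-\Psi(x')$. With probability $0.99$, the map $x\mapsto f(x)-x$ is $(\eta/2)$-Lipschitz and has norm at most $1/2$. In that case $f(X)$ is a $(1+\eta)$-copy of $X$.

### B.3 One Point Is Hard to Locate

Extend $\mathcal A$ to all inputs by dropping the points outside the unit ball. Pad its output to $n$ points, and let $\mathcal M$ return a uniformly random one. Then $\mathcal M$ is $(\epsilon,\delta)$-DP.

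Fix $x_0\in X_+$ and write $R_0=R(x_0)$. Define
$$A_0=\{a:u_a(x_0)>0\},\qquad B_0=\{b:v_b(a)>0\text{ for some }a\in A_0\},$$
$$\nu_a=\sum_{b\in B_0}v_b(a)\in[0,1],\qquad A_1=\{a\notin A_0:\nu_a>0\}.$$
Then $|B_0|\le L^2$, and $\nu_a=1$ for $a\in A_0$. Let $m_a$ be the number of points in the support of $u_a$. By (ii), $m_a\le m$.

Whenever $u_a(x)>0$ or $v_a(x)>0$, we have $\|x-a\|\le R(a)/50$, and hence $\|x-a\|\le\min\{R(x),R(a)\}/49$. A chain of at most four such steps from $x_0$ stays within $((50/49)^4-1)R_0<R_0/2$ of $x_0$. So $R(b)\ge R_0/2$ for $b\in B_0$, and for $a\in A_1$ the support of $u_a$ lies in $B(x_0,R_0/2)$. On that support, $\rho\le2\rho(a)$. Each point lies in at most $L$ supports, so with (3) we obtain
$$\sum_{b\in B_0}\frac1{R(b)}\le\frac{2L^2}{R_0},\qquad\sum_{a\in A_1}\frac{m_a}{\rho(a)}\le\frac{4Lm\sqrt d}{R_0}.\tag{5}$$

Let $X_0$ be the union of the supports of $u_a$ for $a\in A_0$. Its points are at distance less than $\rho(x_0)$ from $x_0$, so $|X_0|\le m$. We delete them for now, and study
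$$Z=\mathcal M(f(X\setminus X_0))-f(x_0),\qquad F(s)=\Pr[\|Z\|\le s].$$

**Lemma 17.** *Let $s>0$, $s'=(1+1/L)s$ and $\zeta=e^{-d/4}+\delta\sqrt d/\epsilon$. For an absolute constant $C_2$,*
$$F(s)\le\Big(\frac14+\frac{C_2L^2s'}{\gamma R_0}\Big)\big(F(s')+\zeta\big).$$

*Proof.* Choose a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,s]$, vanishes beyond $s'$, and has $|\chi'|\le2L/s$. Let $V(z)=\chi(\|z\|)z$. Since $\operatorname{div}V(z)=d\chi(\|z\|)+\|z\|\chi'(\|z\|)$,
$$\mathbb E\operatorname{div}V(Z)\ge dF(s)-4LF(s').\tag{6}$$

For $\theta\in\mathbb R^d$, consider the shift
$$h_b\mapsto h_b+\frac{\theta}{R(b)}\quad(b\in B_0),\qquad g_a\mapsto g_a-\frac{\nu_a\theta}{\rho(a)}\quad(a\in A_1).$$
It adds $\theta$ to $\xi_a$ for $a\in A_0$, and fixes every other $\xi_a$. So it fixes the input of $\mathcal M$ and replaces $Z$ by $Z-\gamma\theta/\sqrt d$.

Hence $\mathbb E\,V(Z-\gamma\theta/\sqrt d)$ equals the expectation of $V(Z)$ times the Gaussian likelihood ratio of the shift. Differentiating at $\theta=0$ and taking the trace gives
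$$\frac\gamma{\sqrt d}\,\mathbb E\operatorname{div}V(Z)=\sum_{a\in A_1}\frac{\nu_a}{\rho(a)}\mathbb E\langle g_a,V(Z)\rangle-\sum_{b\in B_0}\frac1{R(b)}\mathbb E\langle h_b,V(Z)\rangle.\tag{7}$$
No smoothness of $\mathcal M$ is needed, because its input does not move.

*Large bumps.* Split according to whether $\|h_b\|\le2\sqrt d$, and apply Cauchy–Schwarz to the tail. This gives
$$|\mathbb E\langle h_b,V(Z)\rangle|\le s'\sqrt d\,\big(2F(s')+e^{-d/4}\big).$$

*Small bumps.* Fix $a\in A_1$. Define $Z'$ like $Z$, but with the support of $u_a$ also deleted from the input. Since $a\notin A_0$, neither this input nor $f(x_0)$ involves $g_a$. So $Z'$ is independent of $g_a$.

Let $\psi_\pm(z)$ be the positive and negative parts of $\langle g_a,V(z)\rangle$. By independence and (1),
$$\mathbb E\psi_+(Z')=\mathbb E\psi_-(Z')=\frac{\mathbb E\|V(Z')\|}{\sqrt{2\pi}}\le s'\big(eF(s')+3m_a\delta\big).$$
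Now condition on all the Gaussians, apply (1) to $\psi_\pm\le s'\|g_a\|$, and average. We obtain
$$\mathbb E\psi_+(Z)\le e^{m_a\epsilon}\,\mathbb E\psi_+(Z')+3m_a\delta s'\sqrt d,$$
$$\mathbb E\psi_-(Z)\ge e^{-m_a\epsilon}\,\mathbb E\psi_-(Z')-3m_a\delta s'\sqrt d.$$
Subtracting, and using $m_a\epsilon\le1$,
$$\mathbb E\langle g_a,V(Z)\rangle\le Cm_a\epsilon s'\big(F(s')+\delta\sqrt d/\epsilon\big).$$

By (5) and $m\epsilon\le1$, the right side of (7) is at most $C_2L^2s'\sqrt d\,(F(s')+\zeta)/R_0$. Combine this with (6), divide by $\gamma\sqrt d$, and use $d\ge16L$. ∎

### B.4 Putting Things Together

Let $s_0=\gamma R_0/(4eC_2L^2)$, which is at least $c\eta R_0/\log^6n$. Apply Lemma 17 at the radii $s=s_0(1+1/L)^i$ for $i=0,\dots,L-1$. Each time $s'\le es_0$, so $F(s)\le(F(s')+\zeta)/2$. It follows that $F(s_0)\le2^{-L}+\zeta$.

Restoring the at most $m$ points of $X_0$ by (1) gives
$$\Pr\big[\|\mathcal M(f(X))-f(x_0)\|\le s_0\big]\le eF(s_0)+3m\delta\le3\cdot2^{-L}+6\zeta .$$
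The probability that some output point of $\mathcal A$ is this close to $f(x_0)$ is at most $n$ times as large. A union bound over $x_0\in X_+$ gives a total of at most $n^2(3\cdot2^{-L}+6\zeta)\le0.09$, by our assumptions on $L$, $d$ and $\delta$. Points outside $X_+$ have $R=0$, so the claim is trivial for them.

Therefore, with probability at least $0.9$ over $f$ and $\mathcal A$, the set $f(X)$ is a $(1+\eta)$-copy and all the claimed inequalities hold. By averaging, they hold with probability at least $0.9$ for some fixed copy. ∎
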